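# Privacy Amplification by Orthogonalization: The True Cost of Clipless DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipless DP-SGD (Béthune et al., 2024) trains a Lipschitz network by adding Gaussian noise to unclipped gradients and projecting the weights onto a constraint set. Its accountant treats the projection as post-processing. We ask whether the projection provides privacy of its own. For orthogonal weights it does. With $D$ bias-free layers of non-increasing width and small steps, the Rényi privacy cost of the unmodified algorithm is at most $(D+1)/(2D)$ times the reported cost, up to an explicit error. This holds for worst-case data, even when every iterate is published, and the factor is sharp. In a square GroupSort network, the cost of a record $x$ is proportional to $\|x\|^2-r(x)^2$, where $r(x)$ is its certified robustness radius. Some amplification survives at every step size: the polar factor of a square Gaussian matrix hides a constant fraction of any rank-one shift, whatever the dimension and the mean.

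## 1 Introduction

Private training stops when an accountant reports that the privacy budget is spent, so any slack in the accountant is paid for in training steps. In this paper we find such slack in Clipless DP-SGD and compute its size.

**Rényi differential privacy.** Two datasets are neighbors if one is obtained from the other by adding a record.

**Definition 1** (Mironov, 2017). For $\alpha>1$, let $R_\alpha(Q\|P)=\frac1{\alpha-1}\log\mathbb E_P(dQ/dP)^\alpha$. An algorithm is $(\alpha,\epsilon)$-RDP if its output laws on neighboring datasets have divergence at most $\epsilon$, in both directions.

These costs add under adaptive composition and cannot increase under post-processing. For noise multiplier $\sigma$, Poisson sampling rate $q$ and integer $\alpha\ge2$, the standard accountant (Abadi et al., 2016; Mironov et al., 2019) charges each step

$$\epsilon_G(\alpha)=\frac1{\alpha-1}\log\mathbb E\,e^{j(j-1)/(2\sigma^2)},\qquad j\sim\mathrm{Binomial}(\alpha,q).$$

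**Clipless DP-SGD.** Béthune et al. (2024) replace per-sample clipping by an analytic bound on the gradients of a Lipschitz network. They favor Gradient Norm Preserving (GNP) networks, built from orthogonal matrices and GroupSort activations (Anil et al., 2019), whose gradients can attain this bound. After each noisy step, orthogonality is restored by a projection.

**Definition 2** (Polar factor). A full-rank $X\in\mathbb R^{m\times n}$ with $m\ge n$ factors uniquely as $X=UP$ with $U^\top U=I$ and $P\succ0$. We write $\Pi(X)=U$, the nearest matrix with orthonormal columns. For $m<n$, set $\Pi(X)=\Pi(X^\top)^\top$.

**An overlooked step: the projection.** The projection discards the factor $P$. Does it discard private information too? For a general bounded gradient it need not, since the gradient may be tangent to the constraint set. But the per-sample gradient of a dense layer has rank one (Goodfellow, 2015), and at most half the squared norm of a rank-one matrix is skew-symmetric.

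Two obstacles separate this observation from a guarantee. First, $\Pi$ is nonlinear, so the law of its output also depends on the normal component of the gradient. Second, a single rectangular layer may hide nothing.

The closest amplification results concern coordinatewise maps. S. Hu et al. (2024) obtain data-dependent gains from bounding the support of a Gaussian mechanism, and Jin and Dai (2025) obtain gains from taking signs. Y. Hu et al. (2026) study random linear projections. Private Riemannian methods add noise directly in the tangent space (Han et al., 2024; Pautrel et al., 2026). Orthogonalized private optimizers apply a polar map to noisy gradients and inherit the Gaussian guarantee by post-processing (Kim and Fan, 2026; Shanmugam et al., 2026). We know of no earlier worst-case amplification theorem for the polar factor.

**Contributions.**

1. We bound the **tangent sensitivity** of networks with orthogonal layers of any shapes, and relate it exactly to the certified radius (Section 2).
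2. We prove **matching upper and lower bounds on the privacy cost of a projected step**. They yield an accountant that nearly halves the reported cost for deep networks (Section 3).
3. We prove a **dimension-free amplification theorem** for the polar factor of a square Gaussian matrix with arbitrary mean (Section 3 and Appendix B.4).

## 2 Clipless DP-SGD with orthogonal layers

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The symmetric and skew-symmetric parts of a matrix are denoted by $\mathrm{sym}$ and $\mathrm{skew}$.

**Requirement 1** (Bounded input, Lipschitz loss). Inputs satisfy $\|x\|\le X_0$, and the loss $\mathcal L$ is $L$-Lipschitz in the logits.

**Requirement 2** (Orthogonal layers). The network computes

$$y_0=x,\qquad h_d=\varphi_d(y_{d-1}),\qquad y_d=W_dh_d,\qquad f(x)=y_D.$$

Each $W_d$ has orthonormal rows or orthonormal columns, and both its dimensions are at most $w$. Each $\varphi_d$ is parameter-free and 1-Lipschitz, with $\varphi_d(0)=0$. At a kink, backpropagation uses a Jacobian of spectral norm at most one.

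The activations $h_d$ may be matrices whose columns share $W_d$. This covers mixing layers, and also convolutions with an orthogonalized reshaped kernel, once patch extraction is scaled to be 1-Lipschitz.

Each layer's per-sample gradient has norm at most $LX_0$. For batch size $b$, the sensitivity used by Béthune et al. is therefore $\Delta=\sqrt D\,LX_0/b$.

**Requirement 3** (Projected update). On a batch $\mathcal B$, the weights $\theta=(W_d)_d$ are replaced by

$$W_d^+=\Pi\Big(W_d-\frac\eta b\sum_{z\in\mathcal B}\nabla_{W_d}\mathcal L(z)+sZ_d\Big),\qquad s=\eta\sigma\Delta,$$

where the $Z_d$ have independent standard Gaussian entries. Only the projected weights are kept or released.

### 2.1 Backpropagation for tangent bounds

If $W^\top W=I$, the projection onto the tangent space at $W$ is

$$T_WG=G-W\,\mathrm{sym}(W^\top G).$$

For wide matrices, transpose. The fraction of the nominal squared sensitivity that a record $z$ puts in tangent directions is

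$$\kappa_z=\frac1{DL^2X_0^2}\sum_{d=1}^D\|T_{W_d}\nabla_{W_d}\mathcal L(z)\|^2.$$

Let $k\in\{0,1,2\}$ count how many of the two shapes, strictly tall and strictly wide, occur in the network.

**Proposition 1** (Tangent sensitivity). For all weights and all records, $\kappa_z\le\dfrac{D+k}{2D}$.

A wide layer exceeds one half only through the forward signal that it destroys, and that signal cannot be destroyed twice. Tall layers behave in the same way for the backward signal.

**Proposition 2** (Privacy and certified radius). Consider a dense GroupSort network with square hidden layers, scalar output and $h_1=x$. Let $\mathcal L'$ be the derivative of the loss in the logit. Then

$$\sum_{d=1}^D\|T_{W_d}\nabla_{W_d}\mathcal L\|^2=\frac{D+1}2\,(\mathcal L')^2\,\big(\|x\|^2-f(x)^2\big).$$

Here $r(x)=|f(x)|$ is the certified radius of the prediction at $x$. For the Kantorovich–Rubinstein loss, $|\mathcal L'|=L=1$. Any input of norm $X_0$ on the decision boundary then attains the bound of Proposition 1.

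## 3 Privacy analysis of the projection

### 3.1 Theoretical analysis of one step

**Informal Theorem** (Cost of a projected step). Compare the laws of $\theta^+$ with and without a record $z$ in the batch. The nominal cost is $\alpha/(2\sigma^2)$.

**1. If the step is small,** the true cost is $\kappa_z$ times the nominal cost, up to an error that vanishes with the step size.

**2. If noise swamps the weights,** a square layer of large width leaks a fraction $64/(9\pi^2)\approx0.72$ of its nominal cost.

**3. At every step size,** and for $\alpha\le\sigma\sqrt D$, a square layer leaks at most a fraction $1-c$ of its nominal cost, where $c>0$ is an absolute constant.

The formal statements are Theorem 1, Proposition 3 and Theorem 2 in Appendix B. By case 1, Proposition 2 describes the individual privacy loss of a record, in the sense of Feldman and Zrnic (2021). At equal input norm and loss slope, records with larger certificates leak less.

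**Privacy accounting.** Let $D'$ be the number of non-square layers. For $\delta_0\in(0,1)$, put

$$\rho=\eta LX_0\Big(2+\frac\alpha b\Big)+s\Big(2\sqrt w+\sqrt{2\log(D/\delta_0)}\Big).\tag{1}$$

This is a high-probability bound on the spectral norm of an update.

**Corollary 1** (Improved accountant). Assume Requirements 1–3, Poisson sampling at rate $q$, and datasets with at most $b/q$ records besides the differing one. Let $\alpha\ge2$ be an integer such that $\rho\le1/4$ and $(\alpha-1)\epsilon_G(\alpha)\le1$. Set

$$\kappa=\min\Big\{1,\ \frac{D+k}{2D}+5\rho,\ \frac{D+D'}{2D}+12ws^2\Big\},\qquad\delta_1=\delta_0+e^{-b/3}.$$

Then, from a data-independent initialization, releasing all of the first $T$ iterates is $\big(\alpha,\ (\kappa+2\delta_1)\,T\,\epsilon_G(\alpha)\big)$-RDP.

**Remark 1** (Convex constraints give no gain). Take the extremal example after Proposition 2, multiply its weights by $1-\beta$, and project onto the spectral unit ball instead. As $\eta\to0$, the projection is inactive with probability tending to one. The cost then tends to $(1-\beta)^{2D-2}\alpha/(2\sigma^2)$, which is arbitrarily close to the nominal cost. Orthogonality thus has a privacy advantage over a spectral norm bound.

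## 4 Numerical illustration

Take seven square layers of width $512$ and one output layer. Let $b=2500$, $\sigma=3$, $\eta LX_0=0.1$ and $\delta_0=10^{-4}$. Then $s<3.4\cdot10^{-4}$, and $\rho<0.22$ for all $\alpha\le64$. Corollary 1 gives $\kappa+2\delta_1<0.564$, against the limiting value $9/16=0.5625$. At each order covered by the corollary, the same Rényi budget pays for $1.77$ times as many steps.

## 5 Limitations and future work

Our theorems concern the plain update with an exact projection. They do not cover momentum buffers, which retain the normal component, or truncated Björck iterations, which can be injective. In those settings one can apply $T_{W_d}$ to the noisy gradient before passing it to the optimizer. Proposition 1 then gives an ordinary Gaussian mechanism with multiplier $\sigma\sqrt{2D/(D+k)}$. Unprojected biases receive no amplification.

The constant in Theorem 2 is very small, so that theorem is qualitative. We leave open whether $64/(9\pi^2)$ is the worst-case fraction for infinitesimal rank-one shifts. We report no training experiments.

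## A Computing tangent sensitivity bounds

For vectors $u,v$,

$$\|\mathrm{skew}(uv^\top)\|^2=\tfrac12\big(\|u\|^2\|v\|^2-\langle u,v\rangle^2\big).\tag{2}$$

For matrices $g,h$ of the same shape, apply the triangle inequality over columns and then Cauchy–Schwarz. This gives

$$\|\mathrm{skew}(gh^\top)\|^2\le\tfrac12\|g\|^2\|h\|^2.\tag{3}$$

Let $g_d=\nabla_{y_d}\mathcal L$, so that $\nabla_{W_d}\mathcal L=g_dh_d^\top$. In particular $\|\nabla_{W_d}\mathcal L\|_*\le\|g_d\|\|h_d\|\le LX_0$.

*Proof of Proposition 1.* Set

$$a_d=\|h_d\|^2,\quad a_d'=\|W_dh_d\|^2,\quad c_d=\|g_d\|^2,\quad c_d'=\|W_d^\top g_d\|^2.$$

The requirements give $X_0^2\ge a_d\ge a'_d\ge a_{d+1}$ and $L^2\ge c_d\ge c'_d\ge c_{d-1}$.

If $W_d$ has orthonormal columns, then $a_d'=a_d$. By (3),

$$\|T_{W_d}(g_dh_d^\top)\|^2=\|(I-W_dW_d^\top)g_dh_d^\top\|^2+\|\mathrm{skew}(W_d^\top g_dh_d^\top)\|^2\le a_d(c_d-c_d')+\tfrac12a_dc_d'.$$

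For orthonormal rows, exchange $a$ and $c$. In both cases,

$$\|T_{W_d}(g_dh_d^\top)\|^2\le\tfrac12L^2X_0^2+\tfrac12X_0^2(c_d-c'_d)+\tfrac12L^2(a_d-a'_d).$$

By telescoping, $\sum_d(c_d-c'_d)\le L^2$ and $\sum_d(a_d-a'_d)\le X_0^2$. The first sum vanishes if no layer is strictly tall, and the second if no layer is strictly wide. ∎

*Proof of Proposition 2.* At a given input, each GroupSort acts as a permutation, and backpropagation applies its transpose. Hence, for every $d$,

$$\|h_d\|=\|x\|,\qquad\|W_d^\top g_d\|=|\mathcal L'|,\qquad\langle W_d^\top g_d,h_d\rangle=\mathcal L'f(x).$$

By (2), each of the $D-1$ hidden layers contributes $\frac12(\mathcal L')^2(\|x\|^2-f(x)^2)$. The last layer is a unit vector, whose tangent space is its orthogonal complement. It contributes $(\mathcal L')^2(\|x\|^2-f(x)^2)$. ∎

## B Proofs of general results

### B.1 Background

We use five standard facts. Throughout, $Z$ is a standard Gaussian $m\times n$ matrix with $m\ge n$.

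**(F1)** In polar coordinates, Lebesgue measure is proportional to $J(P)\,dP\,dU$. Here $dU$ is the invariant measure and

$$J(P)=\det(P)^{m-n}\prod_{i<j}(p_i+p_j),$$

where the $p_i$ are the eigenvalues of $P$. This is the Wishart Jacobian (Muirhead, 1982, Chapter 2) after the substitution $X^\top X=P^2$. We set $J=0$ outside the positive definite cone.

**(F2)** A probability density equal to a standard Gaussian density times a log-concave function has covariance at most $I$ (Brascamp and Lieb, 1976).

**(F3)** $\mathbb P(\|Z\|_2>\sqrt m+\sqrt n+r)\le e^{-r^2/2}$ (Davidson and Szarek, 2001).

**(F4)** For a Lipschitz vector field $\xi(Z)$, put $\delta\xi=\langle Z,\xi\rangle-\operatorname{div}\xi$. Gaussian integration by parts reads $\mathbb E[F\,\delta\xi]=\mathbb E[\partial_\xi F]$. Moreover, $\mathbb E(\delta\xi)^2\le\mathbb E\|\xi\|^2+\mathbb E\|\nabla\xi\|_{HS}^2$ (Nualart, 2006, Section 1.3).

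**(F5)** In an eigenbasis of a symmetric matrix $H$ with eigenvalues $t_i$, the derivative of $H\mapsto\psi(H)$ multiplies entry $(i,j)$ by the divided difference $\psi[t_i,t_j]$. This holds whenever $\psi$ is $C^1$ near the spectrum (Bhatia, 1997, Chapter V). If $\psi$ is Lipschitz, then $H\mapsto\psi(H)$ is Lipschitz in Frobenius norm.

Let $\nu_S$ be the law on symmetric matrices with density proportional to $e^{-\|P-S\|^2/2}J(P)$. Fix matrices $M,G$. Let $\mathbb P_t$ be the law of $U=\Pi(M+tG+Z)$, and let $\ell_U(t)$ be its log-density at $U$.

**Lemma 1** (Privacy cost as curvature). Put $B=\mathrm{sym}(U^\top G)$ and $S_t=\mathrm{sym}(U^\top(M+tG))$. Then

$$-\ell_U''(t)=\|T_UG\|^2+\|B\|^2-\mathrm{Var}_{P\sim\nu_{S_t}}\langle P,B\rangle\le\|G\|^2.\tag{4}$$

Moreover,

$$e^{(\alpha-1)R_\alpha(\mathbb P_1\|\mathbb P_0)}=\mathbb E_\alpha\exp\Big(\frac{\alpha(\alpha-1)}2\,\bar c(U)\Big),\tag{5}$$

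where $\bar c(U)$ is the average of $-\ell''_U$ against a fixed probability density on $[0,\alpha]$.

*Proof.* By (F1), the density of $U$ is a constant multiple of $\int e^{-\|UP-M-tG\|^2/2}J(P)\,dP$. Expanding the square shows that $P$ has conditional law $\nu_{S_t}$. Two differentiations give $-\ell''_U=\|G\|^2-\mathrm{Var}\langle UP,G\rangle$. Since $\langle UP,G\rangle=\langle P,B\rangle$ and $\|G\|^2=\|T_UG\|^2+\|B\|^2$, this is (4).

By Taylor's formula,

$$\alpha\ell_U(1)-(\alpha-1)\ell_U(0)=\ell_U(\alpha)-\int_0^\alpha\min\{(\alpha-1)t,\ \alpha-t\}\,\ell_U''(t)\,dt.$$

The weight has integral $\alpha(\alpha-1)/2$. Exponentiating and integrating over $U$ gives (5). ∎

The next lemma is the main estimate. It says that the discarded factor remains almost as uncertain as the noise, even when $U$ is known.

**Lemma 2** (Variance of the discarded factor). For all symmetric $S$ and $B$, we have $\mathrm{Var}_{\nu_S}\langle P,B\rangle\le\|B\|^2$. If $S\succeq\lambda I$ with $\lambda>0$, then

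$$\mathrm{Var}_{\nu_S}\langle P,B\rangle\ge\frac{\|B\|^2}{1+3m/\lambda^2}.$$

*Proof.* **Upper bound and mean.** Let $K(P)$ be the operator $\Omega\mapsto P\Omega+\Omega P$ on skew-symmetric matrices. Then $J(P)=\det(P)^{m-n}\det K(P)$. The map $K$ is linear and order preserving, so $J$ is log-concave and nondecreasing in the Loewner order. By (F2), $\nu_S$ has covariance at most $I$.

Let $\bar P$ be the mean of $\nu_S$. The function $S\mapsto\log\int e^{-\|Y\|^2/2}J(S+Y)\,dY$ is nondecreasing and has gradient $\bar P-S$. Hence $\bar P\succeq S$.

Work in an eigenbasis of $S$, with eigenvalues $s_i$. Conjugation by diagonal sign matrices preserves $\nu_S$. So $\bar P$ is diagonal, with entries $\bar p_i\ge s_i\ge\lambda$.

**A flow that preserves the cone.** Let $A=\sum_ia_iv_iv_i^\top$ be symmetric, with orthonormal $v_i$. Put $\Lambda P=AP+PA$ and $P_t=e^{t\Lambda}P=e^{tA}Pe^{tA}$. On skew-symmetric matrices, define

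$$C\Omega=e^{tA}\Omega e^{tA},\qquad K_i\Omega=P\Omega v_iv_i^\top+v_iv_i^\top\Omega P.$$

Direct multiplication gives $K(P_t)=C\big(\sum_ie^{-2ta_i}K_i\big)C$. Since $\det C=e^{t(n-1)\operatorname{tr}A}$,

$$\log J(P_t)=(m-n)\log\det P+2(m-1)t\operatorname{tr}A+\log\det\Big(\sum_ie^{-2ta_i}K_i\Big).\tag{6}$$

Each $K_i$ is positive semidefinite, because $\langle\Omega',K_i\Omega\rangle=2(\Omega'v_i)^\top P(\Omega v_i)$. By Cauchy–Binet, $\det(\sum_ix_iK_i)$ is a polynomial with nonnegative coefficients. The last term of (6) is therefore convex in $t$, and it is nonincreasing if $A\succeq0$. Its first two derivatives are bounded uniformly in $P$. This convexity is an instance of the geodesic convexity of log-determinants of positive maps (see Sra and Hosseini, 2015).

**Score identities.** Define

$$\psi_t(P)=-\tfrac12\|P_t-S\|^2+\log J(P_t)+t(n+1)\operatorname{tr}A.$$

The last term is the log-Jacobian of $P\mapsto P_t$, so $\int F(P_t)e^{\psi_t(P)}dP$ does not depend on $t$. Differentiate at $t=0$, with $F=1$ and with $F=\langle\cdot,B\rangle$. Gaussian decay justifies this and gives, under $\nu_S$,

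$$\mathbb E\psi'=0,\qquad\mathbb E(\psi')^2=-\mathbb E\psi'',\qquad\mathbb E[\langle P,B\rangle\psi']=-\langle\Lambda\bar P,B\rangle.\tag{7}$$

Apply the first identity with $A=e_ie_i^\top$. By (6),

$$2\,\mathbb E[(P^2)_{ii}-s_iP_{ii}]\le2m+n-1.$$

Since $\mathbb E(P^2)_{ii}\ge\bar p_i^2$, it follows that

$$0\le\bar p_i-s_i\le\frac{2m+n-1}{2\lambda}.\tag{8}$$

**Cramér–Rao bound.** Now choose $A_{ij}=B_{ij}/(\bar p_i+\bar p_j)$, so that $\Lambda\bar P=B$ and $\|A\|\le\|B\|/(2\lambda)$. The function (6) is convex and $\Lambda$ is self-adjoint. Hence

$$\begin{aligned}\mathbb E(\psi')^2&\le\mathbb E\big[\|\Lambda P\|^2+\langle\Lambda(P-S),\Lambda P\rangle\big]\\&=\|B\|^2+\langle\Lambda(\bar P-S),B\rangle+2\,\mathbb E\|\Lambda(P-\bar P)\|^2.\end{aligned}$$

By (8), the middle term satisfies

$$\sum_{i,j}B_{ij}^2\,\frac{\bar p_i-s_i+\bar p_j-s_j}{\bar p_i+\bar p_j}\le\frac{2m+n-1}{2\lambda^2}\|B\|^2.$$

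The covariance is at most $I$, so the last term is at most

$$2\operatorname{tr}\Lambda^2=2\sum_{i\le j}(a_i+a_j)^2\le4(n+1)\|A\|^2\le\frac{n+1}{\lambda^2}\|B\|^2.$$

Since $2m+3n+1\le6m$, we get $\mathbb E(\psi')^2\le(1+3m/\lambda^2)\|B\|^2$. Finally, (7) and Cauchy–Schwarz give $\|B\|^4\le\mathrm{Var}\langle P,B\rangle\cdot\mathbb E(\psi')^2$. ∎

### B.2 Main result

**Theorem 1** (Cost of a small step). Assume Requirements 1–3. Fix weights, a record $z$, and a batch $\mathcal B$ of at most $2b$ other records. Let $\alpha>1$ and $\delta_0\in(0,1)$ be such that $\rho\le1/4$ in (1). Let $R_\alpha$ be the divergence, in either direction, between the laws of $\theta^+$ on $\mathcal B$ and on $\mathcal B\cup\{z\}$. Then

$$R_\alpha\ge(1-\delta_0)(\kappa_z-4\rho)\frac\alpha{2\sigma^2}$$

and

$$e^{(\alpha-1)R_\alpha}\le(1-\delta_0)\,e^{\bar\kappa\,\alpha(\alpha-1)/(2\sigma^2)}+\delta_0\,e^{\alpha(\alpha-1)/(2\sigma^2)},$$

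where $\bar\kappa=\min\big\{1,\ \kappa_z+5\rho,\ \frac{D+D'}{2D}+12ws^2\big\}$.

*Proof.* Transpose the wide layers. The map $\Pi$ is scale invariant, so the two laws are those of $U_d=\Pi(M_d+tG_d+Z_d)$ at $t=0$ and $t=1$, where

$$G_d=\pm\frac{\nabla_{W_d}\mathcal L(z)}{b\sigma\Delta},\qquad\|G_d\|^2\le\frac1{D\sigma^2}.$$

The sign depends on the direction of the divergence. The layers are independent, so log-densities add, and (5) holds with (4) summed over layers. By Lemmas 1 and 2, $0\le\bar c\le1/\sigma^2$ everywhere.

Realize $\mathbb P_\alpha$ through $M_d+\alpha G_d+Z_d=U_dP_d$. By (F3), with probability at least $1-\delta_0$, every layer satisfies

$$\|Z_d\|_2\le2\sqrt w+\sqrt{2\log(D/\delta_0)}.$$

Work on this event. The batch moves $W_d$ by at most $2\eta LX_0$. The record $z$ enters with coefficient $\alpha$ or $1-\alpha$, so it moves $W_d$ by at most $\alpha\eta LX_0/b$. Thus $\|sU_dP_d-W_d\|_2\le\rho$. By Weyl's inequality and the triangle inequality,

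$$\|sP_d-I\|_2\le\rho,\qquad\|U_d-W_d\|_2\le2\rho.$$

For every $t\in[0,\alpha]$, the matrix $S_t$ of layer $d$ therefore satisfies

$$S_t=P_d-\mathrm{sym}\big(U_d^\top(Z_d+(\alpha-t)G_d)\big)\succeq\frac{1-2\rho}sI\succeq\frac1{2s}I.$$

Lemma 2 with $\lambda=1/(2s)$ and (4) now give

$$\sum_d\|T_{U_d}G_d\|^2\le\bar c\le\sum_d\|T_{U_d}G_d\|^2+\frac{12ws^2}{\sigma^2}.\tag{9}$$

We estimate the sum in two ways. First, $\|T_UG\|^2=\|G\|^2-\|\mathrm{sym}(U^\top G)\|^2$ implies

$$\big|\,\|T_{U_d}G_d\|^2-\|T_{W_d}G_d\|^2\,\big|\le2\|U_d-W_d\|_2\|G_d\|^2\le4\rho\|G_d\|^2.$$

So the sum is within $4\rho/\sigma^2$ of $\kappa_z/\sigma^2$.

Second, for a square layer, (3) gives $\|T_{U_d}G_d\|^2=\|\mathrm{skew}(U_d^\top G_d)\|^2\le1/(2D\sigma^2)$. So the sum is also at most $(D+D')/(2D\sigma^2)$.

Since $12ws^2\le3\rho^2\le\rho$, inequality (9) yields

$$\kappa_z-4\rho\le\sigma^2\bar c\le\bar\kappa$$

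with $\mathbb P_\alpha$-probability at least $1-\delta_0$. Inserting this in (5) proves the upper bound. Jensen's inequality in (5) gives $R_\alpha\ge\frac\alpha2\mathbb E_\alpha\bar c$, which proves the lower bound. ∎

Letting $\eta\to0$ and then $\delta_0\to0$ shows that $R_\alpha\to\kappa_z\alpha/(2\sigma^2)$. By Proposition 2, the factor $(D+1)/(2D)$ cannot be improved, even for one full-batch step.

### B.3 Subsampling and composition

*Proof of Corollary 1.* We may assume $\delta_1\le1$, since otherwise post-processing suffices. Fix the current weights and the differing record $z$. Let $\mathcal B$ be the sampled batch of other records. Let $P$ and $Q$ be the joint laws of $(\mathcal B,\theta^+)$ when $z$ is excluded and included, and put $r=dQ/dP$.

Chernoff's bound gives $\mathbb P(|\mathcal B|>2b)\le e^{-b/3}$. Use the Gaussian bound on that event, and Theorem 1 with Proposition 1 on its complement. For integers $0\le j\le\alpha$, both $\mathbb E_Pr^j$ and $\mathbb E_Qr^{-j}$ are then at most

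$$(1-\delta_1)e^{\kappa j(j-1)/(2\sigma^2)}+\delta_1e^{j(j-1)/(2\sigma^2)}.$$

Put $y=(\alpha-1)\epsilon_G(\alpha)\le1$. By binomial expansion and the concavity of $t\mapsto t^\kappa$, both $\mathbb E_P(1-q+qr)^\alpha$ and $\mathbb E_Q(1-q+q/r)^\alpha$ are at most

$$(1-\delta_1)e^{\kappa y}+\delta_1e^y\le e^{\kappa y}\big(1+\delta_1(e^y-1)\big)\le e^{(\kappa+2\delta_1)y}.\tag{10}$$

This bounds $R_\alpha((1-q)P+qQ\,\|\,P)$.

For the other direction we use an argument of Steinke (2022). Let $\beta=\frac{(2\alpha-1)q}{(2\alpha-1)q+3(1-q)}$ and

$$F(r)=(1-\beta)(1-q+qr)^\alpha+\beta r(1-q+q/r)^\alpha-(1-q+qr)^{1-\alpha}.$$

Using $1-q+qr^{\pm1}\ge r^{\pm q}$ and then the weighted AM–GM inequality,

$$\frac{F''(r)}{\alpha(\alpha-1)q^2}\ge(1-\beta)r^{q(\alpha-2)}+\beta r^{-3-q(\alpha-2)}-r^{-q(\alpha+1)}\ge0.$$

Hence $\mathbb E_PF(r)\ge F(1)=0$, so (10) also bounds $\mathbb E_P(1-q+qr)^{1-\alpha}$. Discarding $\mathcal B$ and composing the $T$ steps completes the proof. ∎

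### B.4 Arbitrary step sizes

In this subsection the matrices are square. With $U=\Pi(M+Z)$, the Fisher information in direction $G$ is

$$I_M(G)=\mathbb E\big(\mathbb E[\langle Z,G\rangle\mid U]\big)^2=\|G\|^2-\mathbb E\,\mathrm{Var}(\langle Z,G\rangle\mid U)=-\mathbb E\,\ell_U''(0).$$

**Theorem 2** (Amplification for every mean). There is an absolute constant $c_0>0$ such that, for all $n$ and all $M,G\in\mathbb R^{n\times n}$,

$$I_M(G)\le(1-c_0)\|G\|_*^2.$$

Consequently, if $\|G\|_*\le\mu$ and $\alpha>1$, then

$$R_\alpha\big(\Pi(M+G+Z)\,\|\,\Pi(M+Z)\big)\le\big(1-c_0^2e^{-2\alpha^2\mu^2}\big)\frac{\alpha\mu^2}2.$$

For a square layer of Clipless DP-SGD, this applies with $\mu=1/(\sigma\sqrt D)$.

*Proof.* Since $\sqrt{I_M}$ is a seminorm, it suffices to prove the first claim for $G=uv^\top$ with unit vectors $u,v$. We construct a vector field that moves $u^\top Xv$ while keeping $\Pi(X)$ fixed.

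**The vector field.** Write $X=M+Z=UP$, with singular values $p_i$. Let $\tau=\tau(X)$ be the smallest $\tau\ge1$ such that $\sum_i(p_i+\tau)^{-2}\le1$. By Weyl's inequality, $\tau$ is 1-Lipschitz in $X$. Put

$$A=P(P+\tau I)^{-1},\qquad A'=UAU^\top,\qquad F=UA,\qquad\xi=A'uv^\top A+Fvu^\top F.$$

Then $\|\xi\|\le2$, and

$$U^\top\xi=A(U^\top uv^\top+vu^\top U)A\ \text{ is symmetric},\qquad u^\top\xi v\ge(u^\top A'u)(v^\top Av).\tag{11}$$

**Its derivative is bounded.** The matrix $H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ has eigenvalues $\pm p_i$. The matrices $A,A',F,F^\top$ are blocks of $\psi(H)$, for $\psi(t)=|t|/(|t|+\tau)$ or $\psi(t)=t/(|t|+\tau)$. In particular, $\xi$ extends to a globally Lipschitz field.

Both functions satisfy $|\psi[t,t']|\le2/(|t|+\tau)$. Indeed, write $p=|t|$ and $p'=|t'|$. For equal signs, the divided difference has absolute value $\tau/((p+\tau)(p'+\tau))$. For opposite signs, its absolute value is at most

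$$\frac{p}{(p+\tau)(p+p')}+\frac{p'}{(p'+\tau)(p+p')}\le\frac2{p+\tau}.$$

Fix a unit vector $e$ and hold $\tau$ fixed. The map $X\mapsto H$ multiplies norms by $\sqrt2$. By (F5), the derivative of $X\mapsto\psi(H)e$ has squared Hilbert–Schmidt norm at most $2\cdot2\sum_i4(p_i+\tau)^{-2}\le16$. Since $|\partial_\tau\psi|\le1/4$, the dependence on $\tau$ adds at most $1/4$ to the norm.

The field $\xi$ is a sum of two outer products of blocks of such vectors, each of norm at most one. Hence $\|\nabla\xi\|_{HS}\le17$ almost everywhere, and (F4) gives $\mathbb E(\delta\xi)^2\le300$.

**Its divergence is orthogonal to functions of $U$.** At invertible $X$, (11) gives $\partial_\xi U=0$. Also,

$$\big|\partial_\xi\log|\det X|\,\big|=|\operatorname{tr}(P^{-1}U^\top\xi)|\le2\|A^2P^{-1}\|_2\le\tfrac12.$$

Let $\phi$ be smooth on $O(n)$, and let $\chi$ be a smooth compactly supported function equal to one near zero. Apply (F4) to the smooth bounded function $\phi(U)\chi(\varepsilon\log|\det X|)$. Its derivative along $\xi$ is $O(\varepsilon)$. Letting $\varepsilon\to0$ gives $\mathbb E[\phi(U)\,\delta\xi]=0$, so $\mathbb E[\delta\xi\mid U]=0$. By (F4) and Cauchy–Schwarz,

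$$(\mathbb E\,u^\top\xi v)^2=\big(\mathbb E[(u^\top Zv)\,\delta\xi]\big)^2\le300\;\mathbb E\,\mathrm{Var}(u^\top Zv\mid U).\tag{12}$$

**It moves the chosen entry.** Let $x=Xv$ and $Y=X(I-vv^\top)$. These are independent, and $YY^\top=XX^\top-xx^\top$ is singular. So there is a unique $\tau_Y\ge1$ for which $\Sigma=(YY^\top+\tau_Y^2I)^{-1}$ has trace one. Since

$$\sum_i(p_i+\tau_Y)^{-2}\le\operatorname{tr}(XX^\top+\tau_Y^2I)^{-1}\le1,$$

we have $\tau\le\tau_Y$. The inequality $\frac p{p+\tau_Y}\ge\frac12\cdot\frac{p^2}{p^2+\tau_Y^2}$ and the Schur complement formula give

$$v^\top Av\ge\tfrac12\Big(1-\tau_Y^2\,v^\top(X^\top X+\tau_Y^2I)^{-1}v\Big)=\frac{x^\top\Sigma x}{2(1+x^\top\Sigma x)}.$$

Given $Y$, the vector $x$ is Gaussian with identity covariance. Whatever its mean,

$$\mathbb E[e^{-\beta x^\top\Sigma x}\mid Y]\le\det(I+2\beta\Sigma)^{-1/2}\le(2\beta)^{-1/2}.$$

Markov's inequality with $\beta=49/2$ gives $\mathbb P(x^\top\Sigma x\le1/49)\le\sqrt e/7<1/4$. Thus $v^\top Av\ge1/100$ with probability at least $3/4$.

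The same argument for $X^\top$ applies to $u^\top A'u$. By (11) and a union bound, $\mathbb E\,u^\top\xi v\ge1/20000$. With (12), this proves the first claim.

**From Fisher information to Rényi divergence.** Put $y_t=1+\ell_U''(t)/\mu^2$, which lies in $[0,1]$ by Lemmas 1 and 2. The first claim, at mean $M+tG$, gives $\mathbb E_ty_t\ge c_0$. By post-processing, $\mathbb E_\alpha(d\mathbb P_t/d\mathbb P_\alpha)^2\le e^{\alpha^2\mu^2}$ for $t\in[0,\alpha]$. Cauchy–Schwarz then gives $\mathbb E_\alpha y_t\ge c_0^2e^{-\alpha^2\mu^2}$.

The same bound holds for the average $\bar y=1-\bar c/\mu^2$. With $a=\alpha(\alpha-1)\mu^2/2$, equation (5) yields

$$e^{(\alpha-1)R_\alpha}=e^a\,\mathbb E_\alpha e^{-a\bar y}\le e^a\big(1-(1-e^{-a})\mathbb E_\alpha\bar y\big)\le\exp\big(a-ae^{-a}\,\mathbb E_\alpha\bar y\big).$$

Since $a\le\alpha^2\mu^2$, the second claim follows. ∎

**Proposition 3** (Pure noise). For unit vectors $u,v$,

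$$\lim_{n\to\infty}\ \lim_{\mu\to0}\ \frac{R_\alpha\big(\Pi(\mu uv^\top+Z)\,\|\,\Pi(Z)\big)}{\alpha\mu^2/2}=\frac{64}{9\pi^2}.$$

*Proof.* By (5) and dominated convergence, the inner limit is $I_0(uv^\top)$. At $M=0$, the factor $U$ is Haar distributed and independent of $P$. Moreover $\mathbb EP=\bar pI$, with $\bar p=\mathbb E\|Z\|_*/n$. Therefore

$$I_0(uv^\top)=\bar p^2\,\mathbb E(u^\top Uv)^2=\bar p^2/n.$$

The quarter-circle law gives $\bar p/\sqrt n\to\frac1\pi\int_0^2t\sqrt{4-t^2}\,dt=\frac8{3\pi}$. ∎

Since $64/(9\pi^2)>1/2$, some restriction on the size of the noisy step is necessary for the factor one half.
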